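# Causal inference from cases alone with Gaussian outcome measurement error: minimax rates over outcome dependent sampling designs

Claude

*Autonomous unpublished manuscript*

**Summary.** Zeng et al. (2023) identified and estimated the average treatment effect (ATE) when subjects are selected on a mismeasured binary outcome. Their results require that every value of the measured outcome can be sampled. We determine the cost of dropping this requirement for a quantitative outcome with Gaussian measurement error of known variance. The error itself makes the ATE identifiable from cases alone, that is, from subjects measured above a threshold. We assume an additive outcome model with Lipschitz components, a covariate–treatment density bounded above and below, and a sub-Gaussian outcome whose variance proxy is $\kappa$ times the error variance. If the investigator may choose the selection probabilities, the minimax error from $n$ cases is $n^{-\gamma+o(1)}$, where $\gamma\in(0,1/2)$ solves
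$$\pi\gamma+\cot(\pi\gamma)=\pi(1+\kappa)/2 .$$
A noisier measurement therefore gives a faster rate. We determine this error up to logarithmic factors, do the same for designs that sample both tails, and find its logarithm to first order for designs confined to a bounded interval. The lower bounds cover adaptive designs and hold even in randomized trials.

**Key words:** Average treatment effect; Minimax lower bound; Outcome dependent sampling; Outcome mismeasurement; Truncation.

## 1. Introduction

Studies of treatment effects often recruit subjects according to their outcome. Such outcome-dependent sampling (ODS) concentrates resources on informative subjects, but it distorts the distribution over which the average treatment effect (ATE) is defined. For case-control studies, Van der Laan (2008) removed the distortion by using the disease prevalence. For quantitative outcomes, Zhou et al. (2002) studied designs that oversample chosen ranges.

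The recorded outcome may also be wrong. Shu and Yi (2019) corrected ATE estimators for outcome error under random sampling. Zeng et al. (2023) treated the two problems together, with selection acting on the mismeasured outcome. For a binary outcome with known prevalence and error rates, they proved that the ATE is identifiable. They obtained the rate $n^{-1/2}$ in a generalized linear model, and $n^{-(p+1)/(2p+3)}$ in a generalized additive model fitted by splines of degree $p$.

These results need both observed cases and observed controls. Many designs omit part of the outcome range: a registry may contain only patients whose measured serum urate exceeds a threshold, and an extreme-phenotype study omits the middle of the distribution. The classical remedy is a parametric outcome distribution (Hausman and Wise, 1977).

Measurement error offers another remedy, because it gives every *true* outcome a positive chance of selection. This idea has precedents. Eckles et al. (2020) used noise in the running variable of a regression discontinuity design, with weights supported on either side of the cutoff. Chen et al. (2025) identified the folded mixing distribution of truncated $z$-scores and built confidence intervals for its functionals. Tai and Aragam (2023) studied finite Gaussian mixtures with censored data. To our knowledge, the attainable accuracy for the ATE under such selection has not been determined.

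In this paper we keep the causal structure of Zeng et al. (2023), take the outcome to be quantitative with Gaussian error, and prove matching upper and lower bounds in an additive model. The rate depends on whether two, one or no tails of the measured outcome can be sampled. The pairing of weighted estimators with two-point lower bounds follows Donoho and Liu (1991). For one tail we solve the resulting extremal problem by spectral factorization, as in Wiener (1949), followed by a saddle point calculation.

Section 2 states the assumptions and treats identifiability. Section 3 gives the estimator and the minimax rates. Section 4 discusses limitations, and Appendix A contains the proofs.

## 2. Identifiability of average treatment effect

### 2.1 Target population

Let $T\in\{0,1\}$ be the treatment, $X\in[0,1]^D$ the covariates, and $Y(0),Y(1)$ integrable real potential outcomes. The target is $\tau=\mathbb E[Y(1)-Y(0)]$.

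**Assumption 1** (consistency). $Y=Y(T)$.

**Assumption 2** (positivity). $0<\mathbb P(T=1\mid X)<1$.

**Assumption 3** (unconfoundedness). $(Y(0),Y(1))\perp T\mid X$.

With $g(t,x)=\mathbb E[Y\mid T=t,X=x]$, these give
$$\tau=\mathbb E[g(1,X)-g(0,X)].\tag{1}$$

### 2.2 Truncated ODS with measurement error

Let $Y^*$ be the measured outcome, $S$ the selection indicator, and $A\subset\mathbb R$ the set of measured values that can be sampled. We observe $(Y^*,X,T)$ given $S=1$.

**Assumption 4** (selection). $\mathbb P(S=1\mid Y^*,Y,X,T)=s(Y^*)$. The function $s$ is known, vanishes off $A$, and is positive on a set of positive Lebesgue measure.

**Assumption 5** (measurement). $Y^*=Y+Z$, where $Z\sim N(0,1)$ is independent of $(Y,X,T)$.

These have the conditional independence structure of Assumptions 4 and 5 in Zeng et al. (2023). The known error standard deviation is our unit of measurement.

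**Theorem 2.1.** *Under Assumptions 1–5, the distribution of $(Y,X,T)$, and hence $\tau$, is identifiable.*

The proof is a standard analytic continuation; compare Theorem 4 of Chen et al. (2025). Two examples show what it depends on.

**Remark 1:** In the binary model of Zeng et al. (2023), cases alone do not identify $\tau$, even with the law of $(Y,Y^*)$ known. Let $X$ be independent of everything else, put $q_0=\mathbb P(Y=1\mid Y^*=1)$, and set
$$\mathbb P(T=1\mid Y=1)=\tfrac12+(1-q_0)d,\qquad \mathbb P(T=1\mid Y=0)=\tfrac12-q_0d .$$
Then $\mathbb P(T=1\mid Y^*=1)=1/2$ for every small $d$, while $\tau$ has the sign of $d$.

**Remark 2:** Identification also fails for an exactly measured quantitative outcome if $A$ omits an interval. Let $\phi_a$ denote the $N(0,a)$ density. Choose $q$ vanishing on $A$, with $|q|\le1$ and $\int q\phi_\kappa=0\ne\int yq\phi_\kappa$. Consider two trials in which $T$ is a fair coin, $X$ is uniform, $T,X,Y(0),Y(1)$ are independent, and
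$$Y(1)\sim(1\pm q)\phi_\kappa,\qquad Y(0)\sim(1\mp q)\phi_\kappa .\tag{2}$$
If $Y^*=Y$, they have the same sample distribution and opposite nonzero ATEs.

## 3. Minimax estimation of ATE $\tau$

Fix $\kappa>0$, $M\ge1$ and $D\ge1$. Let $\mathcal P$ be the class of populations that satisfy Assumptions 1–3, Assumption 5 and the following conditions.

(C1) $\mathbb P(|Y|>y)\le M\exp\{-y^2/(2\kappa)\}$ for all $y\ge0$.

(C2) $g(t,x)=\tau t+\sum_{j=1}^D\eta_j(x_j)$, where $|\tau|\le M$ and each $\eta_j$ is bounded by $M$ and $M$-Lipschitz.

(C3) $(T,X)$ has a density between $1/M$ and $M$ with respect to the uniform distribution on $\{0,1\}\times[0,1]^D$.

The propensity score need not be smooth. Put $\rho=\kappa/(1+\kappa)$. If $Y\sim N(0,\kappa)$, then (C1) holds and $\rho$ is the reliability of the measurement.

A *design on $A$* draws $n$ subjects in turn. The $i$-th is drawn with a selection function $s_i$ as in Assumption 4, which may depend on the earlier observations. The minimax error is
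$$r_n(A)=\inf\Big\{r:\ \sup_{\mathcal P}\mathbb P(|\hat\tau-\tau|>r)\le0.05\ \text{ for some design on $A$ and some estimator }\hat\tau\Big\}.$$

### 3.1 An additive model based estimator

Let $\psi_j(z)=z^j\phi_{1+\kappa}(z)$ for $j=0,1$, and let $\mathcal Gf=f*\phi_{1/\rho}$. We call real functions $u_0,u_1$ *$\varepsilon$-weights for $\kappa$* if they vanish off $A$ and
$$\|\mathcal G(u_j-\psi_j)\|_\infty\le\varepsilon,\qquad \|u_j\|_2\le\sqrt n\,\varepsilon,\qquad j=0,1.\tag{3}$$
The first inequality controls bias and the second controls variance.

**Step 0:** *Choose the design.* Put $\kappa'=\kappa+1/\log n$ and $B=C_1\log n$, with $C_1$ a large constant. Use $s(z)=\phi_{1+\kappa'}(B)/\phi_{1+\kappa'}(z)$ on $A\cap[-B,B]$, and $s=0$ elsewhere.

**Step 1:** *Compute $\varepsilon$-weights $u_0,u_1$ for $\kappa'$.* They are constructed in Appendix A.2.3.

**Step 2:** *Choose a basis.* Divide $[0,1]$ into $K$ equal cells, with $K$ a small multiple of $1/(\varepsilon\log n)$. Consider the functions $at+\sum_jf_j(x_j)$ with each $f_j$ constant on cells. Let $\boldsymbol b(t,x)$ be an orthonormal basis of this space under the uniform distribution, with first element $2t-1$.

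**Step 3:** *Solve the estimating equations*
$$\sum_{i=1}^n\boldsymbol b(T_i,X_i)\big\{u_1(Y_i^*)-u_0(Y_i^*)\,\boldsymbol b(T_i,X_i)^{\mathsf T}\boldsymbol\beta\big\}=0,\tag{4}$$
and set $\hat\tau=2\hat\beta_1$. If the system is singular, set $\hat\tau=0$.

### 3.2 Matching upper and lower bounds

The function $x+\cot x$ decreases from $\infty$ to $\pi/2$ on $(0,\pi/2)$. Hence there is a unique $\gamma=\gamma(\kappa)\in(0,1/2)$ with
$$\pi\gamma+\cot(\pi\gamma)=\pi(1+\kappa)/2 .\tag{5}$$

**Theorem 3.1.** *Fix $c\in\mathbb R$ and $h>0$. Over the class $\mathcal P$, the following hold as $n\to\infty$.*

*(a) (Cases only.) If $A=[c,\infty)$, then*
$$\log r_n(A)=-\gamma\log n+c\tan(\pi\gamma)\sqrt{\rho\log n}+O(\log\log n).$$

*(b) (Both tails.) If $A=\mathbb R\setminus(c-h,c+h)$, then*
$$\log r_n(A)=-\tfrac12\log n+h\sqrt{\rho\log n}+O(\log\log n).$$

*(c) (No tail.) If $A=[c-h,c+h]$, then*
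$$\log r_n(A)=-\{\tfrac12+o(1)\}\log(1+2/\kappa)\,\frac{\log n}{\log\log n}.$$

*Steps 0–3 attain the upper bounds. The lower bounds remain valid when it is known that $T$ is a fair coin independent of $(X,Y(0),Y(1))$ and that $Y\sim N(0,\kappa)$.*

**Remark 3:** The lower bounds grant the law of $(Y,Y^*)$, which is the analogue of knowing the prevalence and both error rates. They use only outcome models of the form $g(t,x)=a_0+\tau t$. By (5), $\gamma<1/3$ whenever $\kappa>2/(\pi\sqrt3)-1/3\approx0.034$. For such $\kappa$, neither rate of Zeng et al. (2023) carries over to samples of cases, whatever the design or estimator.

**Remark 4:** The exponent $\gamma(\kappa)$ is strictly decreasing. It tends to $1/2$ as $\kappa\to0$, and $\gamma\sim2/(\pi^2\kappa)$ as $\kappa\to\infty$, in agreement with Remark 2. At reliabilities $0.2$, $0.5$ and $0.8$ it is about $0.207$, $0.109$ and $0.041$. Moving the threshold does not change it, whereas access to any lower tail restores the exponent $1/2$.

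The design in Step 0 strongly oversamples extreme measurements. An ordinary random sample of cases also gives a polynomial rate.

**Corollary 3.1.** *Suppose that $s=1_A$, and fix $\kappa'>2\kappa+1$. Steps 1–3 attain over $\mathcal P$ the upper bounds of Theorem 3.1 with $\kappa$ replaced by $\kappa'$. In particular, the minimax error from a simple random sample of $n$ cases lies between $n^{-\gamma(\kappa)+o(1)}$ and $n^{-\gamma(2\kappa+1)+o(1)}$.*

## 4. Discussion

Selection and mismeasurement are usually regarded as two sources of bias that compound each other. When selection truncates the measured outcome, Gaussian error is instead what makes the ATE identifiable. Theorem 3.1 measures how much it supplies. For a reliable measurement the exponent from cases alone is very small, which is a strong reason to recruit from the opposite tail as well.

There are several limitations. The sample size counts selected subjects only, and the design in Step 0 needs an extremely large source population. For simple random sampling of cases we have bounded the exponent but have not determined it. The estimator uses $\kappa$ and an exactly Gaussian error of known variance. Finally, the results are asymptotic, and we have not evaluated their constants or the finite-sample performance of (4).

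## Appendix A. Technical details of Sections 2–3

### A.1 Proof of Theorem 2.1

For a Borel set $E$, the function $f_E(z)=\mathbb E[1\{(T,X)\in E\}\phi_1(z-Y)]$ is entire. The sample distribution determines $sf_E/\mathbb P(S=1)$ almost everywhere. By the identity theorem it therefore determines $f_E/\mathbb P(S=1)$ on all of $\mathbb R$. Taking $E$ to be the whole space and integrating gives $\mathbb P(S=1)$. Gaussian convolution is injective on finite measures, so the functions $f_E$ determine the law of $(Y,X,T)$. Now apply (1). $\square$

### A.2 Proof of Theorem 3.1

#### A.2.1 Notations

Throughout, $n$ is large. The constant $C$ may change from line to line. It depends only on $\kappa,M,D,A$ and is locally bounded in $\kappa$. Put
$$L=\tfrac12\log n,\qquad \delta=e^{-L}=n^{-1/2},\qquad \Omega=\sqrt{2\rho L}.$$
We write $\hat f(\omega)=\int f(z)e^{i\omega z}dz$. Then $\mathcal G$ has Fourier multiplier $e^{-\omega^2/(2\rho)}$, which equals $\delta$ at $\omega=\pm\Omega$. Completing the square gives
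$$\phi_\kappa(y)\phi_1(z-y)=\rho^{-1}\phi_{1+\kappa}(z)\,\phi_{1/\rho}(z-y/\rho).\tag{A.1}$$
If $F$ is entire and real on $\mathbb R$, then
$$Q(z)=\int F(z+iy)\phi_{1/\rho}(y)\,dy\tag{A.2}$$
is real and $\mathcal GQ=F$, provided the double integral converges absolutely. This is the mean value property, because $\phi_{1/\rho}(x)\phi_{1/\rho}(y)$ is rotation invariant.

#### A.2.2 Lemmas for Theorem 3.1

**Lemma A1.** *Given $\varepsilon$-weights for $\kappa'=\kappa+1/\log n$, Steps 0–3 yield $r_n(A)\le C\varepsilon\log n$.*

**Lemma A2.** *Let $Q$ be real and $F=\mathcal GQ$. Suppose that $\|Q\|_\infty\le\Lambda$, that $|F|\le\Lambda\delta$ on $A$, and that $\int\psi_0F=0$. Then $r_n(A)\ge|\int\psi_1F|/(C\Lambda)$. This holds already for the randomized trials described in Theorem 3.1.*

#### A.2.3 Proof of Theorem 3.1

We construct the weights for $\kappa$. In each case, replacing $\kappa$ by $\kappa+1/\log n$ changes the resulting $\varepsilon$ by a bounded factor, so Lemma A1 applies.

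**Step 1: spectral factorization for (a).** For $\operatorname{Im}w>0$ and $\operatorname{Im}\omega>0$ define
$$\Phi(w)=\frac1{\pi i}\int_{-1}^1\frac{1-x^2}{x-w}\,dx,\qquad U(\omega)=\delta\exp\{L\Phi(\omega/\Omega)\}.$$
The real part of $\Phi$ is the Poisson integral of $(1-x^2)_+$. That function is Lipschitz with compact support, so $\Phi$ extends continuously to $\mathbb R$. On the closed upper half-plane we thus have $\delta\le|U|\le1$ and $U(-\bar\omega)=\overline{U(\omega)}$. On the real line,
$$|U(\omega)|=\max\{\delta,e^{-\omega^2/(2\rho)}\}.\tag{A.3}$$

Direct integration gives, for $y>0$,
$$m(y):=\Phi(iy)=\tfrac2\pi\{(1+y^2)\operatorname{arccot}y-y\},$$
$$m'(y)=\tfrac4\pi(y\operatorname{arccot}y-1),\qquad m''(y)=\tfrac4\pi\Big(\operatorname{arccot}y-\frac y{1+y^2}\Big)>0 .$$
Let $\zeta=\tan(\pi\gamma)$. Equation (5) says that $1/\zeta-\operatorname{arccot}\zeta=\pi\kappa/2$. Therefore
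$$m'(\zeta)=-2\kappa\zeta,\qquad m(\zeta)=1-2\gamma-\kappa\zeta^2.\tag{A.4}$$

Put $\lambda=\Omega\zeta$ and $\Psi_j(\omega)=\int\psi_j(z)e^{i\omega(z-c)}dz$, so that
$$\Psi_0(\omega)=e^{-ic\omega-(1+\kappa)\omega^2/2},\qquad\Psi_1(\omega)=i(1+\kappa)\omega\Psi_0(\omega).$$
Since $(1+\kappa)\lambda^2/2=\kappa\zeta^2L$, equation (A.4) gives
$$\Delta_n:=\Psi_0(i\lambda)U(i\lambda)=n^{-\gamma}e^{c\lambda}.$$
This is the rate asserted in (a). As $\gamma<1/2$, the ratio $\delta/\Delta_n$ tends to zero like a power of $n$.

For real $x$, let $J_n(x)=\Psi_0(x+i\lambda)U(x+i\lambda)/\Delta_n$. Explicitly,
$$J_n(x)=\exp\big[-icx-\tfrac12(1+\kappa)x^2-i(1+\kappa)\lambda x+L\{\Phi(i\zeta+x/\Omega)-\Phi(i\zeta)\}\big].$$
A convolution of two nonnegative even functions that are nonincreasing on $[0,\infty)$ is largest at zero. Hence $\operatorname{Re}\Phi(i\zeta+x/\Omega)\le\Phi(i\zeta)$. Also $\Phi'(i\zeta)=2i\kappa\zeta$ and $\Phi''(i\zeta)=-m''(\zeta)$. The linear Taylor term $L\Phi'(i\zeta)x/\Omega$ equals $i(1+\kappa)\lambda x$ and cancels the third term in the exponent. The cubic remainder is $O(L/\Omega^3)$ for fixed $x$. Consequently,
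$$|J_n(x)|\le e^{-x^2/2},\qquad J_n(x)\to J(x):=e^{-icx-\nu x^2/2},\qquad\nu=1+\kappa+\frac{m''(\zeta)}{2\rho}.\tag{A.5}$$

**Step 2: upper bound in (a).** Define the real, square integrable function
$$f_j(z)=\frac1{2\pi}\int\Psi_j(\omega)U(\omega)e^{-i\omega z}d\omega .$$
We may move the contour to $\operatorname{Im}\omega=\lambda$, since $U$ is bounded and $\Psi_j$ has Gaussian decay in horizontal strips. Then (A.5) gives $|f_j(z)|\le C\lambda\Delta_ne^{\lambda z}$. Write $f_j^-=f_j1_{(-\infty,0)}$ and $f_j^+=f_j-f_j^-$. It follows that $\|f_j^-\|_2\le C\lambda^{1/2}\Delta_n$.

By the Paley–Wiener theorem, the transforms of $L^2$ functions supported on $[0,\infty)$ form the Hardy space $H^2$ of the upper half-plane. This space is preserved by multiplication by the bounded analytic function $1/U$. So $\widehat{f_j^+}/U=\hat v_j$ for some $v_j\in L^2$ supported on $[0,\infty)$, and $v_j$ is real by the symmetry of $U$.

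Set $u_j(z)=v_j(z-c)$, which vanishes off $A$. The function $(\psi_j-u_j)(\cdot+c)$ has transform $\widehat{f_j^-}/U$. By (A.3), Plancherel's theorem and the Cauchy–Schwarz inequality,
$$\|\psi_j-u_j\|_2\le\|f_j^-\|_2/\delta,$$
$$\|\mathcal G(\psi_j-u_j)\|_\infty\le C\|f_j^-\|_2\,\big\|e^{-\omega^2/(2\rho)}/U\big\|_2\le C\Omega^{1/2}\|f_j^-\|_2 .$$
Thus (3) holds with $\varepsilon=C\Omega\Delta_n$, and $r_n(A)\le C(\log n)^{3/2}\Delta_n$.

**Step 3: lower bound in (a).** For real $\omega$ put
$$U_0=U-\delta^2/\overline U=U\,(1-\delta^2/|U|^2).$$
By (A.3), $U_0$ vanishes outside $[-\Omega,\Omega]$ and $|U_0|\le e^{-\omega^2/(2\rho)}$. For $l=0,1$ let
$$k_l(\omega)=\frac{(\lambda+i\omega)^l}{(\lambda-i\omega)^3},\qquad F_l(z)=\frac1{2\pi}\int U_0(\omega)k_l(\omega)e^{i\omega(z-c)}d\omega .$$
Define $Q_l$ by the same integral with the extra factor $e^{\omega^2/(2\rho)}$. Then $Q_l$ is real, $\mathcal GQ_l=F_l$, and $\|Q_l\|_\infty\le\|k_l\|_1/(2\pi)\le1$.

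For $z\ge c$, the function $U(\omega)k_l(\omega)e^{i\omega(z-c)}$ is analytic and $O(|\omega|^{-2})$ in the upper half-plane, so its integral over $\mathbb R$ is zero. Only the term $\delta^2/\overline U$ contributes to $F_l(z)$, and its modulus is at most $\delta$. Hence $|F_l|\le\delta$ on $A$.

Let $\chi_0=\psi_0$, $\chi_1=\lambda\psi_0+\psi_1/(1+\kappa)$ and $I_{jl}=\int\chi_jF_l$. By Fubini's theorem and a contour shift,
$$I_{jl}=\frac1{2\pi}\int(\lambda+i\omega)^j\Psi_0Uk_l\,d\omega+O(\delta)=\frac{\Delta_n}{2\pi}\int\frac{(ix)^{j+l}J_n(x)}{(2\lambda-ix)^3}\,dx+O(\delta).$$
By (A.5) and dominated convergence, $16\pi\lambda^3I_{jl}/\Delta_n\to\mu_{j+l}$, where $\mu_r=\int(ix)^rJ(x)\,dx$. These Gaussian integrals are
$$\mu_0=\sqrt{2\pi/\nu}\;e^{-c^2/(2\nu)},\qquad\mu_1=\frac c\nu\mu_0,\qquad\mu_2=\Big(\frac{c^2}{\nu^2}-\frac1\nu\Big)\mu_0 .$$

Take $F=F_1-(I_{01}/I_{00})F_0$, and define $Q$ by the same combination. The coefficient $I_{01}/I_{00}$ is bounded, and $\int\psi_0F=0$. Moreover,
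$$\int\psi_1F=(1+\kappa)\Big(I_{11}-\frac{I_{01}I_{10}}{I_{00}}\Big)\sim-\frac{(1+\kappa)\mu_0}{16\pi\nu}\,\frac{\Delta_n}{\lambda^3}.$$
Lemma A2 with $\Lambda=C$ gives $r_n(A)\ge\Delta_n/\{C(\log n)^{3/2}\}$. This proves (a).

**Step 4: upper bound in (b).** We use the following theorem of Fuchs (1964). Among $L^2$ functions whose transform is supported in $[-a,a]$, the least possible fraction of the squared norm outside $[-1,1]$ is $\{4+o(1)\}\sqrt{\pi a}\,e^{-2a}$ as $a\to\infty$.

After translating and rescaling, every real $F\in L^2$ with transform supported in $[-\Omega,\Omega]$ satisfies $\|F\|_2\le Ce^{h\Omega}\|F1_A\|_2$. So $F1_A\mapsto\int\psi_jF$ is a well-defined linear functional of norm at most $Ce^{h\Omega}$. The Riesz theorem represents it by some $u_j\in L^2(A)$ with $\|u_j\|_2\le Ce^{h\Omega}$. The transform of $u_j-\psi_j$ then vanishes on $[-\Omega,\Omega]$, and
$$\|\mathcal G(u_j-\psi_j)\|_\infty\le C\|u_j-\psi_j\|_2\,\big\|e^{-\omega^2/(2\rho)}1_{|\omega|>\Omega}\big\|_2\le C\delta e^{h\Omega}.$$
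Thus (3) holds with $\varepsilon=C\delta e^{h\Omega}$.

**Step 5: lower bound in (b).** We use the entire function
$$V(w)=\frac{\sin(\Omega\sqrt{w^2-h^2})}{\sqrt{w^2-h^2}},$$
familiar as the transform of the Kaiser window. Both $|\sin w|$ and $|\sin w|/|w|$ are at most $e^{|\operatorname{Im}w|}$. Therefore
$$(1+|w|)|V(w)|\le C\Omega\exp\big(\Omega\,|\operatorname{Im}\sqrt{w^2-h^2}|\big).\tag{A.6}$$
In particular, $(1+|z|)|V(z-c)|\le C\Omega$ on $A$. Off $A$, the function $V(z-c)$ is positive, and it is at least $e^{h\Omega}/C$ when $|z-c|\le\Omega^{-1/2}$. It follows that
$$a=\int zV(z-c)\psi_0(z)\,dz\Big/\int V(z-c)\psi_0(z)\,dz$$
is bounded. The function $F(z)=\delta(z-a)V(z-c)$ satisfies $|F|\le C\Omega\delta$ on $A$ and $\int\psi_0F=0$. Also,
$$\int\psi_1F=\delta\int(z-a)^2V(z-c)\psi_0(z)\,dz\ge\delta\big(\Omega^{-3/2}e^{h\Omega}/C-C\Omega\big).$$

It remains to bound the function $Q$ in (A.2). Write $w=x+iy$ and $\sqrt{w^2-h^2}=x_1+iy_1$. Then $x_1^2-y_1^2=x^2-y^2-h^2$ and $x_1y_1=xy$. If $y_1^2>y^2+h^2$, the first identity would give $x_1^2>x^2$, contradicting the second. So, with $\rho_1=\rho(1-1/L)$,
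$$\Omega|y_1|\le\frac{\Omega^2}{2\rho_1}+\frac{\rho_1y_1^2}2\le L+C+\frac{\rho_1y^2}2 .$$
Since $\int e^{\rho_1y^2/2}\phi_{1/\rho}(y)\,dy=\sqrt L$, (A.6) gives $\|Q\|_\infty\le CL$. Lemma A2 with $\Lambda=CL$ completes the proof of (b).

**Step 6: lower bound in (c).** Put $\theta=\{\kappa/(\kappa+2)\}^{1/2}$ and $\ell_n=\log n/\log\log n$. We must show that $\log r_n(A)\sim\ell_n\log\theta$. Define $d_0=1$, and for $k\ge1$ let
$$d_k=\Big(\frac{e\rho}{2k}\Big)^{k/2}=\Big(\max_{r\ge0}r^ke^{-\rho r^2/4}\Big)^{-1}.$$
Let $e_k(w)=d_kw^ke^{-\rho w^2/4}$. Note that $\rho/4+1/\{2(1+\kappa)\}=\rho/(4\theta^2)$. By Stirling's formula and the boundedness of $A$, for $k\ge1$,
$$\int|\psi_je_k|\asymp k^{j/2}\theta^k,\qquad\sup_A|e_k|\le C^kk^{-k/2}.\tag{A.7}$$

Fix $\sigma\in(0,1)$, let $k$ be the least odd integer above $(1+\sigma)\ell_n$, and take $F=e_k$. Since $F$ is odd, $\int\psi_0F=0$. Since $\psi_1F\ge0$, (A.7) gives $\int\psi_1F\ge\theta^k/C$. It also gives $\sup_A|F|\le n^{-(1+\sigma)/2+o(1)}\le\delta$. For $w=z+iy$,
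$$|F(w)|\phi_{1/\rho}(y)\le Cd_k|w|^ke^{-\rho|w|^2/4}\le\frac{C(1+d_k/d_{k+2})}{1+|w|^2}\le\frac{Ck}{1+y^2}.$$
So (A.2) gives $\|Q\|_\infty\le Ck$, and Lemma A2 yields $r_n(A)\ge\theta^k/(Ck)$.

**Step 7: upper bound in (c).** For real $y$, the entire function $\phi_{1/\rho}(w-y)e^{\rho w^2/4}$ has modulus at most $Ce^{\rho|w|^2/4}$. Cauchy's estimates give
$$\phi_{1/\rho}(z-y)=\sum_{l\ge0}a_l(y)e_l(z),\qquad\sup_{l,y}|a_l(y)|\le C.\tag{A.8}$$

Now let $k=\lfloor\ell_n\rfloor$ and $k_*=\lfloor(1-\sigma)k\rfloor$. Let $P_0,\dots,P_k$ be the polynomials of degree at most $k$ with $\int_AP_l(z)z^r\,dz=1\{r=l\}$ for $0\le r\le k$. The orthonormal Legendre polynomials of $A$ up to degree $k$ have coefficients of size at most $C^k$, so $\|P_l1_A\|_2\le C^k$. Define
$$u_j(z)=1_A(z)e^{\rho z^2/4}\sum_{l\le k_*}d_l^{-1}\Big(\int\psi_je_l\Big)P_l(z).$$
Then $\|u_j\|_2\le C^kk^{k_*/2}=n^{(1-\sigma)/2+o(1)}$. The integral $\int u_je_l$ equals $\int\psi_je_l$ for $l\le k_*$, and equals zero for $k_*<l\le k$. By (A.7) and (A.8),
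$$\|\mathcal G(u_j-\psi_j)\|_\infty\le C\sum_{l>k_*}l\theta^l+\|u_j\|_2\sum_{l>k}C^ll^{-l/2}\le Ck\theta^{k_*}+n^{-\sigma/2+o(1)} .$$
As $\theta^{k_*}=n^{-o(1)}$, (3) holds with $\varepsilon=Ck\theta^{k_*}$. Letting $\sigma\downarrow0$ here and in Step 6 proves (c). $\square$

#### A.2.4 Proof of lemmas

**Proof of Lemma A1.** Primes denote quantities computed with $\kappa'$. Integrating the tail bound (C1) gives, for every $\tilde\kappa>\kappa$,
$$\mathbb E\exp\{Y^2/(2\tilde\kappa)\}\le1+M\kappa/(\tilde\kappa-\kappa).\tag{A.9}$$
Let $f^*(z)=\mathbb E\phi_1(z-Y)$ be the density of $Y^*$, and put $R=f^*/\phi_{1+\kappa'}$. By (A.1) and (A.9) at $\kappa'$, we have $\|R\|_\infty+\|R\|_1\le C\log n$. The same argument at $(\kappa+\kappa')/2$ gives $R(z)\le C\log n\cdot\exp\{-z^2/(C\log n)\}$. For $C_1$ large enough, therefore, $\|R1_{|z|>B}\|_2\le\delta$.

*Weighted averages.* Let $w_j=u_j/\phi_{1+\kappa'}$ and $\bar w_j=w_j1_{[-B,B]}$. Since $\mathbb E[(Y^*)^j\mid Y]=Y^j$ for $j=0,1$, (A.1) gives
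$$\mathbb E[w_j(Y^*)\mid Y]-Y^j=\frac{\mathcal G'(u_j-\psi_j')(Y/\rho')}{\rho'\phi_{\kappa'}(Y)} .$$
Also $\mathbb E|w_j(Y^*)-\bar w_j(Y^*)|=\int_{|z|>B}|u_j|R\le\varepsilon$. With (3) and (A.9), these yield
$$\mathbb E\big|\mathbb E[\bar w_j(Y^*)\mid Y]-Y^j\big|\le C\varepsilon\log n.\tag{A.10}$$

Put $N=\int_{A\cap[-B,B]}R$ and $W_j=Nu_j(Y^*)$. The unknown factor $N$ does not affect the solution of (4). With respect to the population law, a selected subject has density $1_{A\cap[-B,B]}(Y^*)/\{N\phi_{1+\kappa'}(Y^*)\}$. Hence, for any bounded function $f=f(T,X)$ with values in a Euclidean space,
$$\mathbb E[W_jf\mid S=1]=\mathbb E[\bar w_j(Y^*)f],\qquad\mathbb E[W_j^2\mid S=1]\le N\int u_j^2R\le Cn\varepsilon^2\log^2n .$$
Write $\mathbb P_n$ for the sample average. By Assumption 5, (A.10) bounds the bias of $\mathbb P_n(W_jf)$, and the last display bounds its variance. Thus
$$\mathbb E\big\|\mathbb P_n(W_jf)-\mathbb E[Y^jf]\big\|\le\varepsilon_1\sup\|f\|,\qquad\varepsilon_1=C\varepsilon\log n,\tag{A.11}$$
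whatever the dimension of $f$.

*The additive fit.* Take $K=\lfloor1/(400DM\varepsilon_1)\rfloor$. If $K=0$, the lemma follows from $|\tau|\le M$ with $\hat\tau=0$. Otherwise $1/K\le C\varepsilon_1$, and
$$\|\boldsymbol b(t,x)\|^2=2+D(K-1)\le2DK .$$
Let $\mathbf H=\mathbb E[\boldsymbol b\boldsymbol b^{\mathsf T}]$ and $\hat{\mathbf H}=\mathbb P_n(W_0\boldsymbol b\boldsymbol b^{\mathsf T})$. By (C3), $\|\mathbf H^{-1}\|\le M$. Apply (A.11) in the Frobenius norm. By Markov's inequality, $\|\hat{\mathbf H}-\mathbf H\|\le1/(2M)$ with probability at least $0.99$. On this event $\|\hat{\mathbf H}^{-1}\|\le2M$.

Let $\boldsymbol a=\mathbf H^{-1}(2,0,\dots,0)^{\mathsf T}$ and $\alpha=\boldsymbol a^{\mathsf T}\boldsymbol b$. We claim that $\|\alpha\|_\infty\le C$. Write
$$\alpha=c_0+c_1(2t-1)+\sum_j\alpha_j(x_j),\qquad\int_0^1\alpha_j=0.$$
The terms are orthogonal under the uniform distribution, so each has $L^2$ norm at most $\|\boldsymbol a\|\le2M$. For any cell $I$, the indicator $1\{x_j\in I\}$ lies in the span of $\boldsymbol b$ and has first coefficient zero. Hence $\mathbb E[\alpha\mid X_j\in I]=0$, so the value of $\alpha_j$ on $I$ is minus the conditional mean of the other terms. By (C3), the conditional density of the other variables is at most $M^2$, and the claim follows.

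Replace each $\eta_j$ by its values at the cell midpoints. This gives $g_K=\boldsymbol b^{\mathsf T}\boldsymbol\beta_K$ with $2\beta_{K,1}=\tau$ and $\|g-g_K\|_\infty\le C/K$. Put $\boldsymbol\xi=\mathbb P_n\{(W_1-W_0g_K)\boldsymbol b\}$. Then $\hat{\boldsymbol\beta}-\boldsymbol\beta_K=\hat{\mathbf H}^{-1}\boldsymbol\xi$, so
$$\hat\tau-\tau=\boldsymbol a^{\mathsf T}\boldsymbol\xi-\{(\hat{\mathbf H}-\mathbf H)\boldsymbol a\}^{\mathsf T}\hat{\mathbf H}^{-1}\boldsymbol\xi .$$
By (A.11), the bound on $\alpha$, and the identity $\mathbb E[(Y-g_K)f]=\mathbb E[(g-g_K)f]$,
$$\mathbb E|\boldsymbol a^{\mathsf T}\boldsymbol\xi|\le C\varepsilon_1,\qquad\mathbb E\|\boldsymbol\xi\|+\mathbb E\|(\hat{\mathbf H}-\mathbf H)\boldsymbol a\|\le C\sqrt K\varepsilon_1 .$$
Markov's inequality now gives $|\hat\tau-\tau|\le C(\varepsilon_1+K\varepsilon_1^2)\le C\varepsilon_1$ with probability at least $0.95$, uniformly over $\mathcal P$. $\square$

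**Proof of Lemma A2.** Let $q(y)=a_*Q(y/\rho)/\Lambda$, where $a_*\in(0,1/2)$ is a small constant. If $Y\sim N(0,\kappa)$, then (A.1) gives $\mathbb E[q(Y)\mid Y^*]=a_*F(Y^*)/\Lambda$. Hence
$$\mathbb Eq(Y)=0,\qquad\mathbb E[Yq(Y)]=\mathbb E[Y^*q(Y)]=\frac{a_*}\Lambda\int\psi_1F .$$

Consider the two trials (2) with this $q$. In both, $Y\sim N(0,\kappa)$. Their ATEs are $\pm\tau_*$, where $\tau_*=2\mathbb E[Yq(Y)]$. Since $|\tau_*|\le2a_*\sqrt\kappa$, both belong to $\mathcal P$ when $a_*$ is small.

The law of $(Y^*,X)$ is the same in the two trials, and it remains the same after selection by any $s_i$. Furthermore,
$$\mathbb P(T=1\mid Y^*,X,S=1)=\tfrac12\{1\pm a_*F(Y^*)/\Lambda\},$$
and $|F|/\Lambda\le n^{-1/2}$ on $A$. Given the past, each observation therefore contributes at most $Ca_*^2/n$ to the Kullback–Leibler divergence. By the chain rule and Pinsker's inequality, for small $a_*$ the two laws of the data are within total variation distance $1/2$, under every design.

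An estimator with error at most $r<|\tau_*|$ with probability $0.95$ in both trials would force this distance to be at least $0.9$. Hence $r_n(A)\ge|\tau_*|$. $\square$

### A.3 Proof of Corollary 3.1

Constants may now depend on the fixed $\kappa'$. Take the weights for $\kappa'$ from Appendix A.2.3. In the proof of Lemma A1, omit the truncation and set $W_j=\mathbb P(Y^*\in A)\,w_j(Y^*)$. Accordingly, since the design no longer supplies the factor $1/\phi_{1+\kappa'}$, Step 3 is carried out with $w_j=u_j/\phi_{1+\kappa'}$ in place of $u_j$ in (4).

The left side of (A.10) is then at most $C\varepsilon$. Put $\tilde\kappa=(\kappa'-1)/2>\kappa$. By (A.1) and (A.9), $f^*\le C\phi_{1+\tilde\kappa}\le C\phi_{1+\kappa'}^2$. Therefore
$$\mathbb E[W_j^2\mid S=1]\le\int u_j^2f^*/\phi_{1+\kappa'}^2\le Cn\varepsilon^2 .$$
So (A.11) holds, and the rest of the proof of Lemma A1 is unchanged. The last statement of the corollary follows from Theorem 3.1(a) and the continuity of $\gamma$, on letting $\kappa'\downarrow2\kappa+1$. $\square$
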